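# Optimal Exponents in 1-Wasserstein Propagation of Chaos for Feynman–Kac Particles and Finite Exchangeable Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Euclidean 1-Wasserstein distance between the law of $q$ out of $N$ particles of a Feynman–Kac system in $\mathbb R^d$ and the limiting product law, for $2\le q\le N/2$. Suppose that the potentials are bounded above and below and that the limit law has $p\ge1$ moments. At a fixed time the distance is then $O(q^{\gamma}/N)$, with logarithmic factors in borderline cases, where
$$\gamma=\max\Big\{1+\frac1p,\ \frac54,\ \frac74-\frac1d,\ 2-\frac2d\Big\}.$$
Examples show that no smaller exponent holds for this class. For laws on a cube we find the worst-case order throughout the range $2\le q\le N/2$, exactly if $d\notin\{2,4\}$ and within a factor $\log q$ otherwise. The same rates are optimal in the finite de Finetti theorem for this distance. These results determine how far the tensorization lemma and the particle filtering estimate of Vuckovic can be improved.

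## 1. Introduction

Let $\eta_n=\eta_{n-1}K^{(n)}_{\eta_{n-1}}$ be the laws of a nonlinear Markov chain on $\mathbb R^d$. Its particle approximation starts from $N$ independent samples of $\eta_0$ and uses their current empirical measure in place of $\eta_{n-1}$ in the kernel. Write $\eta_n^{N,q}$ for the joint law of $q$ particles at time $n$.

Under Lipschitz and moment assumptions, and for $d\ge3$, Vuckovic [20] gives estimates of the form
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\lesssim \frac q{N^{1/d}}+\frac{q^3}N, \tag{1.1}$$
in particular for particle filters [20, Theorem 5.2]. Here $W_1$ is taken with respect to the Euclidean norm of $(\mathbb R^d)^q$. The first term comes from the empirical measure. The second comes from a tensorization lemma that compares sampling with and without replacement [20, Lemma 2.2].

Sharpness is discussed in [20, Section 2.3] through the kernel
$$K_\eta(x,\cdot)=\tfrac13\delta_x+\tfrac13\eta+\tfrac13\nu, \tag{1.2}$$
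with $\nu$ uniform on a cube. Started from $\nu$, this system has empirical error of order $N^{-1/d}$, although each particle has exactly the right law. The case $q>1$ is left open there. We find the optimal joint dependence on $q$ and $N$ for particle filters, and show that (1.2), for suitable $\nu$, is a worst case.

**Main Result.** Put
$$\gamma_d=\max\Big\{\frac54,\ \frac74-\frac1d,\ 2-\frac2d\Big\},\qquad \gamma_{d,p}=\max\Big\{\gamma_d,\ 1+\frac1p\Big\},$$
and
$$\mathcal R_d(q,N)=\begin{cases}\dfrac{q^{5/4}}N,& d\le2,\\[2mm] \min\Big\{\dfrac{q^{17/12}}N,\ \dfrac{q^{11/12}}{N^{2/3}}\Big\},& d=3,\\[2mm] \min\Big\{\dfrac{q^{2-2/d}}N,\ \dfrac{q^{1+2/d}}{N^{1/2+2/d}},\ \dfrac{q^{1-1/d}}{N^{1/2}}\Big\},& d\ge4.\end{cases}$$
Consider Feynman–Kac systems with potentials bounded above and below and arbitrary mutation kernels. Fix a time $n\ge1$ and let $2\le q\le N/2$. Theorems 4.1 and 4.2 give the following.

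1. If $\eta_n$ has $p\ge1$ moments, the left side of (1.1) is $O(q^{\gamma_{d,p}}/N)$. A factor of at most $\log^2(2q)$ is added when $d\in\{2,4\}$ or $1+1/p=\gamma_d$. The exponent $\gamma_{d,p}$ cannot be lowered.
2. Among models with $\eta_n$ supported in $[-1,1]^d$, the worst case has order $\mathcal R_d(q,N)$. For $d\in\{2,4\}$ our upper and lower bounds differ by a factor $\log(2q)$, and we do not close this gap.

On the cube, the worst-case distance for $q=N^s$ therefore tends to zero when $s<s_d$ and to infinity when $s>s_d$, where
$$s_1=s_2=\frac45,\qquad s_3=\frac8{11},\qquad s_d=\frac{d+4}{2d+4}\quad(d\ge4).$$
By comparison, (1.1) requires $s<1/d$, and the general total variation bound $q^2/N$ requires $s<1/2$.

**Applications.** The upper bounds follow from one criterion on the conditional law of a particle given the others. Applied to urns, it gives a finite de Finetti theorem in $W_1$ with the same rates, and our lower bounds show that no other mixture of product laws does better (Section 3). For filters on the cube that forget their initial condition fast enough, it gives bounds that are uniform in time (Corollary 4.1).

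The exponents have a simple origin. At spatial scale $r$, our couplings change the sample with some probability $v$ and move $h$ coordinates on average. In the Euclidean norm this costs at most $r\sqrt{hv}$. The quantities $h$ and $v$ stop growing at different scales, which produces the two critical dimensions $2$ and $4$.

### 1.1. Related Work

**Exchangeable Sequences.** Diaconis and Freedman [7] proved that the finite de Finetti error in total variation has sharp order $q^2/N$. For an alphabet of size $J$, Stam [19] bounded the relative entropy by $O(Jq^2/N^2)$ when $q\le N/2$. See [12] for refinements and [10] for sequences observed through noise. Hauray and Mischler [11] compare notions of chaos in a truncated, normalized $W_1$ distance, again with an error $q^2/N$. The Wasserstein bounds of [17] concern the sample mean, not the joint law. To our knowledge, the Euclidean rates above are new even for urns, apart from the elementary bound $q^2/N$ at $p=1$.

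**Particle Systems.** For Feynman–Kac models, total variation bounds of order $q^2/N$ and first-order expansions are given in [4, Chapter 8] and [5]. Larger blocks are treated in [14] under two-sided bounds on the mutation densities, which we do not assume. The rate $q/\sqrt N$ is proposed in [20, Section 2.3] by way of transportation inequalities; $\mathcal R_d$ is always smaller. Recent Wasserstein estimates for related algorithms [2, 13] control empirical measures. For diffusions, rates of order $q/N$ are known under suitable regularity [15, 1]. Our examples show that this order fails for particle filters in every dimension.

**Methods.** We use the dyadic decomposition of [6, 9], the entropy chain rule as in [19], Marton's coupling [16], and Del Moral's telescoping sum [4]. Our test functions are convex statistics of occupation numbers, as in uniformity testing [8]. The monotonicity in Proposition 2.1(2) is a case of a theorem of Rinott [18], whose short proof we include.

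### 1.2. Plan of the Paper

Section 2 proves the criterion and constructs the test functions for the lower bounds. Section 3 treats exchangeable sequences, and Section 4 treats particle filters. Appendix A contains the optimization over scales.

## 2. Propagation of Chaos

### 2.1. Preliminaries

**Notation.** Throughout, $2\le q\le N/2$. We write $M_p(\mu)=\int\|x\|^p\,d\mu$ and $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Relative entropy is $\mathrm{KL}$, and $d_H$ is the Hamming distance. Let $\Omega_k=[-2^k,2^k]^d$; "the cube" means $\Omega_0$. Constants $c,C$ are positive and depend only on their subscripts.

For $x=(x^1,\dots,x^N)$, let $m(x)$ be the empirical measure, and let $m(x)^{\odot q}$ be the law of $q$ draws without replacement from the urn $x$.

The logarithmic factors are $L_d(q)=\log(2q)$ if $d\in\{2,4\}$ and $L_d(q)=1$ otherwise, and
$$L_{d,p}(q)=\begin{cases}1,&1+1/p>\gamma_d,\\ L_d(q)\log(2q),&1+1/p=\gamma_d,\\ L_d(q),&1+1/p<\gamma_d.\end{cases}$$

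**Basic Constructions.** The cost of one scale and the sum over scales will be
$$\Theta(u,J,\rho)=\big(\rho\min\{u,\sqrt{uJ}\}\big)^{1/2}\big(\min\{1,\rho\sqrt J,\rho u\}\big)^{1/2},\qquad F(u,\rho)=\sum_{\ell\ge1}2^{-\ell}\,\Theta(u,2^{d\ell},\rho).$$
Lemma A.1 shows that $\mathcal R_d(q,N)=\max_{J\ge1}J^{-1/d}\Theta(q,J,q/N)$.

Let $(Y^1,\dots,Y^q)$ be exchangeable with law $P$. Let $\pi$ be the conditional law of $Y^q$ given $Y^1,\dots,Y^{q-1}$.

**Assumption 2.1.** There are a probability measure $\mu$, a measure $\omega\le\mu$ and a constant $\Lambda\ge1$ such that, with $\rho=\Lambda q/N$, every Borel set $A$ satisfies
$$\mathbb E|\pi(A)-\mu(A)|\le\rho\,\omega(A),\qquad \mathbb E|\pi(A)-\mu(A)|^2\le\frac{\rho^2}q\,\omega(A).$$

In particular, the law of each $Y^i$ is at most $(1+\rho)\mu$.

**Lemma 2.1.** *For every urn $x$, the law $P=m(x)^{\odot q}$ satisfies Assumption 2.1 with $\omega=\mu=m(x)$ and $\Lambda=4$.*

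*Proof.* Let $Z$ count how many of the first $q-1$ draws lie in $A$. Then
$$\pi(A)-\mu(A)=\frac{\mathbb EZ-Z}{N-q+1}.$$
The variable $Z$ is hypergeometric, so $\mathrm{Var}\,Z\le\mathbb EZ\le q\mu(A)$. Also $\mathbb E|Z-\mathbb EZ|\le2\mathbb EZ$ and $N-q+1\ge N/2$. ∎

### 2.2. Main Result

For a finite Borel partition $\mathcal A$ of $\mathbb R^d$, let $P_{\mathcal A}$ be the law obtained by replacing each $Y^i$ with an independent sample of $\mu$ conditioned on the cell containing $Y^i$. Cells of $\mu$-measure zero are almost surely not visited, and we ignore them. The next lemma bounds the cost of one refinement.

**Lemma 2.2.** *Suppose Assumption 2.1 holds. Let $\mathcal B$ be obtained from $\mathcal A$ by cutting some cells, each of diameter at most $r$, into at most $J$ pieces in total. Let $U$ be a Borel set such that every piece is contained in $U$ or equal to $U^c$, and put $u=q\,\omega(U)$. Then there is a coupling $(Z,Z')$ of $P_{\mathcal B}$ and $P_{\mathcal A}$ with*
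$$\mathbb E\,d_H(Z,Z')\le2\rho\min\{u,\sqrt{uJ}\},\qquad \mathbb E\|Z-Z'\|\le2r\,\Theta(u,J,\rho).$$

*Proof.* Put $e(B)=\mathbb E|\pi(B)-\mu(B)|$. Then $e(B)\le\rho\min\{\omega(B),\sqrt{\omega(B)/q}\}$ and $e(U^c)=e(U)$. By Cauchy–Schwarz,
$$q\sum_{\text{pieces }B}e(B)\le2\rho\min\{u,\sqrt{uJ}\}. \tag{2.1}$$

Let $a_i\in\mathcal A$ and $b_i\in\mathcal B$ be the cells containing $Y^i$. For $A\in\mathcal A$, let $\mu_A$ and $\pi_A$ be the laws of the $\mathcal B$-cell under $\mu(\cdot\mid A)$ and $\pi(\cdot\mid A)$. Under $P_{\mathcal B}$ the cells have the law of $(a,b)$. Under $P_{\mathcal A}$ they have the law of $(a,b')$, where, given $a$, the $b_i'$ are independent with laws $\mu_{a_i}$.

Let $\nu_i$ be the conditional law of $b_i$ given $(a,b_1,\dots,b_{i-1})$. These conditioning variables are functions of $a_i$ and $(Y^j)_{j\ne i}$. For $\mathcal D=\mathrm{TV}$ or $\mathrm{KL}$, convexity and exchangeability therefore give
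$$\mathbb E\,\mathcal D(\nu_i,\mu_{a_i})\le\mathbb E\sum_{A\in\mathcal A}\pi(A)\,\mathcal D(\pi_A,\mu_A). \tag{2.2}$$
Only the cells that were cut contribute to this sum.

For total variation,
$$\pi(A)\,\mathrm{TV}(\pi_A,\mu_A)=\frac12\sum_{B\subset A}\Big|\pi(B)-\mu(B)\frac{\pi(A)}{\mu(A)}\Big|\le\sum_{B\subset A}|\pi(B)-\mu(B)|.$$
Given $a$, couple $b_i$ and $b_i'$ maximally for $i=1,\dots,q$ in turn. By (2.1) and (2.2),
$$\mathbb E\,d_H(b,b')\le2\rho\min\{u,\sqrt{uJ}\}. \tag{2.3}$$

For entropy, let $\phi(x,y)=x\log(x/y)-x+y$, so that $0\le\phi(x,y)\le(x-y)^2/y$. Then
$$\pi(A)\,\mathrm{KL}(\pi_A,\mu_A)=\sum_{B\subset A}\phi(\pi(B),\mu(B))-\phi(\pi(A),\mu(A))\le\sum_{B\subset A}\frac{(\pi(B)-\mu(B))^2}{\mu(B)}.$$
Each of the at most $J$ summands has expectation at most $\rho^2/q$. By (2.2) and the chain rule, the relative entropy of $(a,b)$ with respect to $(a,b')$ is at most $J\rho^2$. By Pinsker's inequality, their total variation distance is at most $\rho\sqrt J$.

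One coupling achieves both bounds. For a metric cost, Kantorovich duality shows that the optimal cost depends only on the difference of the two laws. So for each value of $a$ there is a $d_H$-optimal coupling of $b$ and $b'$ that leaves their common mass in place. For this coupling, $D=d_H(b,b')$ satisfies (2.3) and
$$\mathbb P(D>0)\le\min\{1,\rho\sqrt J,2\rho u\}.$$
Now sample the points inside their cells, taking $Z^i=Z'^i$ whenever $b_i=b_i'$. Then $d_H(Z,Z')=D$ and $\|Z-Z'\|\le r\sqrt D$. The inequality $\mathbb E\sqrt D\le(\mathbb ED)^{1/2}\,\mathbb P(D>0)^{1/2}$ finishes the proof. ∎

**Theorem 2.1.** *Suppose Assumption 2.1 holds.*

1. *If $\mu$ is supported in the cube, then*
$$W_1(P,\mu^{\otimes q})\le C_d\,\Lambda\,\omega(\mathbb R^d)^{1/4}L_d(q)\,\mathcal R_d(q,N).$$
2. *If $M_p(\mu)<\infty$ for some $p\ge1$, then*
$$W_1(P,\mu^{\otimes q})\le C_{d,p}\,\Lambda\,M_p(\mu)^{1/p}L_{d,p}(q)\,\frac{q^{\gamma_{d,p}}}N.$$

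*Proof.* (1) Let $\mathcal A_\ell$ consist of the $2^{d\ell}$ dyadic subcubes of $\Omega_0$ and the set $\Omega_0^c$. Then $P_{\mathcal A_0}=\mu^{\otimes q}$, and $W_1(P_{\mathcal A_\ell},P)\to0$. Applying Lemma 2.2 with $U=\mathbb R^d$ to each refinement gives
$$W_1(P,\mu^{\otimes q})\le C_d\,F(q\,\omega(\mathbb R^d),\rho).$$
Parts (1) and (2) of Lemma A.1 give the claim.

(2) The case $\mu=\delta_0$ is trivial, so by scaling assume $M_p(\mu)=1$. Put $\Omega_{-1}=\emptyset$ and $u_k=q\,\mu(\Omega_{k-1}^c)$.

Fix $K$ and start from the partition $\mathcal A=\{\Omega_K,\Omega_K^c\}$. For $k=K,\dots,1$, cut $\Omega_k$ into $\Omega_{k-1}$ and $\Omega_k\setminus\Omega_{k-1}$. Then, for each $0\le k\le K$, refine $\Omega_k\setminus\Omega_{k-1}$ by the first $2K$ generations of dyadic subcubes of $\Omega_k$, one generation at a time. Call the final partition $\mathcal A'$. Lemma 2.2 applies to every step with index $k$, with $U=\Omega_{k-1}^c$. Hence
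$$W_1(P_{\mathcal A},P_{\mathcal A'})\le C_d\sum_{k\ge0}2^kF(u_k,\rho). \tag{2.4}$$

Let $t_K=q(1+\rho)\int_{\Omega_K^c}\|x\|\,d\mu$, which tends to zero. Resampling the coordinates outside $\Omega_K$ shows that $P_{\mathcal A}$ and $\mu^{\otimes q}$ are both within $C_dt_K$ of $\mu(\cdot\mid\Omega_K)^{\otimes q}$. Also $W_1(P_{\mathcal A'},P)\le2\sqrt{dq}\,2^{-K}+2t_K$. Letting $K\to\infty$, we see that the right side of (2.4) bounds $W_1(P,\mu^{\otimes q})$.

If $p=1$, use $F(u,\rho)\le\rho u$ and $\sum_k2^ku_k\le5q$.

If $p>1$, put $v_j=q2^{-pj}$. Then $u_0=v_0$, and $u_{j+1}\le v_j$ by Markov's inequality. Since $2^j=(q/v_j)^{1/p}$, Lemma A.1(3) bounds (2.4) by
$$C_d\,\rho\,q^{1/p}\Big(\sum_{j:\,v_j<1}v_j^{1-1/p}+\sum_{j:\,v_j\ge1}v_j^{\gamma_d-1-1/p}L_d(v_j)\Big).$$
The $v_j$ form a geometric sequence starting at $q$. The first sum is bounded by $C_p$. The second is at most $C_{d,p}\,q^{(\gamma_d-1-1/p)_+}L_{d,p}(q)$. ∎

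### 2.3. Sharpness and Rates

We now show that the cost $\Theta$ of a single scale is unavoidable. Let $\nu$ be uniform on the set of colours $[J]=\{1,\dots,J\}$, with $J\ge2$. An urn $x\in[J]^N$ is *balanced* if it has exactly $N/J$ balls of each colour. It is *independent* if it is random with law $\nu^{\otimes N}$.

For $0\le j\le k\le q$, define
$$H_{j,k}=\mathbb E\big[m(x)^{\odot j}\otimes m(x)^{\otimes(k-j)}\big]\otimes\nu^{\otimes(q-k)}.$$
For a balanced urn $H_{0,k}=\nu^{\otimes q}$, and for an independent urn $H_{k,k}=\nu^{\otimes q}$.

**Proposition 2.1.** *There is a symmetric function $f:[J]^q\to\mathbb R$, with $|f(y)-f(y')|\le d_H(y,y')^{1/2}$, that has the following properties.*

1. *For a balanced or independent urn, and all $0\le j\le k\le q$,*
$$H_{j,k}(f)-H_{k,k}(f)\ge c\,\frac{k(k-1)-j(j-1)}{q^2}\,\Theta(q,J,q/N).$$
2. *For every probability measure $\lambda$ on $[J]$, we have $\lambda^{\otimes q}(f)\ge\nu^{\otimes q}(f)$.*

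*Proof.* **Step 1: the function.** Put
$$w=\sqrt{1+q/J},\qquad \sigma=\frac q{\sqrt{q+J}},\qquad h=\frac{q^2}{Nw},\qquad T=1000(1+\sigma+h).$$
If $J\ge q$ then $w^2\le2$. If $J\le q$ then $w^2\le1+q/2\le1+\sigma^2$. In both cases $T\ge500w$.

Let $I$ be the set of integers $t\ge0$ with $|t-q/J|\le15w$, so that $|I|\le31w$. Define
$$\psi(t)=\frac1{31w}\sum_{i\in I}(t-i-1)_+.$$
Then $\psi(0)=\psi(1)=0$, the increments of $\psi$ lie in $[0,1]$, and
$$\psi(t+2)-2\psi(t+1)+\psi(t)=\frac{\mathbf 1_I(t)}{31w}. \tag{2.5}$$

Let $S(y)=\sum_{a\in[J]}\psi(\#\{i:y^i=a\})$ and $s_0=\nu^{\otimes q}(S)$. The function $S$ is 1-Lipschitz for $d_H$. Deleting a coordinate changes $S$ by at most $1$, and leaves it unchanged unless another coordinate has the same colour. The Efron–Stein inequality [3, Theorem 3.1] bounds the variance by the sum of the mean squares of these changes. Thus
$$\mathrm{Var}_{\nu^{\otimes q}}(S)\le q\min\{1,q/J\}\le2\sigma^2. \tag{2.6}$$

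Set
$$\chi(s)=T\arctan\frac{s-s_0}T,\qquad f_0=\chi\circ S,\qquad f=\frac{f_0}{2\sqrt T}.$$
Since $|f_0(y)-f_0(y')|\le\min\{d_H(y,y'),4T\}$, the function $f$ has the required modulus of continuity. We will use that $\chi'>0$, that $\chi'\ge1/2$ on $[s_0-T,s_0+T]$, and that $|\chi''|\le1/T$.

**Step 2: changing one draw.** Clearly $H_{0,k}=H_{1,k}$ for $k\ge1$, so fix $1\le j<k$. Under $H_{j,k}$, draw $j+1$ is a new ball with probability $1-j/N$. Otherwise it repeats a uniformly chosen one of the first $j$ balls. By symmetry of $f_0$,
$$H_{j,k}(f_0)-H_{j+1,k}(f_0)=\frac j{2N}H_{j+1,k}(\Delta), \tag{2.7}$$
where, for $y=(a,b,z)$ with $z\in[J]^{q-2}$,
$$\Delta(y)=f_0(a,a,z)+f_0(b,b,z)-2f_0(a,b,z).$$

Let $t_a$ and $t_b$ count the colours $a$ and $b$ in $z$. If $a\ne b$, then by (2.5) the same second difference of $S$ equals $(\mathbf 1_I(t_a)+\mathbf 1_I(t_b))/(31w)$. Taylor's formula for $\chi$ therefore gives
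$$\Delta\ge\frac{\mathbf 1_{\mathcal E}}{62w}-\frac1T,\qquad \mathcal E=\{a\ne b,\ t_a\in I,\ |S-s_0|\le T\}. \tag{2.8}$$

**Step 3: the event $\mathcal E$ has probability at least $1/4$ under $H_{j+1,k}$.** For either type of urn, $a\ne b$ has probability at least $1-1/J\ge1/2$.

Next let $\hat p$ be the proportion of colour $a$ in the urn. Given the urn and the first two balls, $t_a$ is a sum of three independent variables, one hypergeometric and two binomial. Its conditional variance is therefore at most its conditional mean $\bar t$. Removing two balls changes a proportion by at most $2/(N-2)$, so
$$|\bar t-q/J|\le q|\hat p-1/J|+3.$$
For a balanced urn, $\hat p=1/J$. For an independent urn, $N\hat p-1$ is binomial with parameters $N-1$ and $1/J$, which gives $q^2\,\mathbb E(\hat p-1/J)^2\le w^2$. Hence $\mathbb E(\bar t-q/J)^2\le16w^2$ and $\mathbb E\bar t\le5w^2$. By Chebyshev's inequality, $\mathbb P(t_a\notin I)\le21/225$.

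Finally, regard the colours as distinct points. Apply Lemmas 2.1 and 2.2 to a fixed urn, cutting the set of colours into singletons. This couples $m(x)^{\odot q}$ and $m(x)^{\otimes q}$ with mean Hamming distance at most
$$8(q/N)\min\{q,\sqrt{qJ}\}\le12h.$$
Restricting this coupling to the first $i$ coordinates shows that each $H_{i,k}$ is within $12h$ of $H_{0,k}$ for the Hamming cost. Each is therefore within $24h$ of $\nu^{\otimes q}$. By (2.6), $\mathbb E|S-s_0|\le\sqrt2\,\sigma+24h$, so $\mathbb P(|S-s_0|>T)\le24/1000$.

These three estimates give $H_{j+1,k}(\mathcal E)\ge1/4$.

**Step 4: proof of (1).** By (2.8),
$$H_{j+1,k}(\Delta)\ge\frac1{248w}-\frac1{500w}\ge\frac1{500w}.$$
Summing (2.7) yields
$$H_{j,k}(f)-H_{k,k}(f)\ge c\,\frac{k(k-1)-j(j-1)}{q^2}\cdot\frac h{\sqrt{1+\sigma+h}}.$$
Now $h\ge(q/N)\min\{q,\sqrt{qJ}\}/\sqrt2$ and $h/\sigma=(q/N)\sqrt J$. Hence
$$\frac{h^2}{1+\sigma+h}\ge\frac h3\min\Big\{h,\frac h\sigma,1\Big\}\ge\frac16\,\Theta(q,J,q/N)^2.$$

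**Step 5: proof of (2).** View $f$ as a function of the vector of colour counts. If $t$ is multinomial with parameters $q-1$ and $\lambda$, then
$$(\partial_{\lambda_a}-\partial_{\lambda_b})\,\lambda^{\otimes q}(f)=q\,\mathbb E[f(t+e_a)-f(t+e_b)].$$
The bracket changes sign when $t_a$ and $t_b$ are exchanged. It is nonnegative when $t_a\ge t_b$, because $\psi$ is convex and $\chi$ is increasing. If $\lambda_a\ge\lambda_b$, a vector with $t_a\ge t_b$ is at least as likely as the exchanged one, so the expectation is nonnegative.

Thus moving mass from a heavier colour to a lighter one does not increase $\lambda^{\otimes q}(f)$. Finitely many such moves lead from $\lambda$ to $\nu$. ∎

To use this proposition in $\mathbb R^d$, take the maximizer $J_*\le N$ from Lemma A.1 and set $J=\max\{2,\lceil J_*\rceil\}$. Then
$$2\le J\le N,\qquad J^{-1/d}\,\Theta(q,J,q/N)\ge\tfrac12\mathcal R_d(q,N). \tag{2.9}$$
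Identify $[J]$ with a set $E$ of grid points in the cube whose mutual distances are at least $J^{-1/d}$. Then $J^{-1/d}f$ is 1-Lipschitz on $E^q$ for the Euclidean norm.

## 3. Tensorization & the Finite de Finetti Theorem

Let $X=(X^1,\dots,X^N)$ be exchangeable. Its first $q$ coordinates have law $\mu^{N,q}=\mathbb E\,m(X)^{\odot q}$. The next result replaces the term $q^3/N$ in [20, Lemma 2.2].

**Theorem 3.1.** *Let $p\ge1$ and $\mathbb E\|X^1\|^p<\infty$. Put $\varepsilon=\mathbb E\,W_1(m(X)^{\odot q},m(X)^{\otimes q})$. Then*
$$\varepsilon\le C_{d,p}\,(\mathbb E\|X^1\|^p)^{1/p}L_{d,p}(q)\,\frac{q^{\gamma_{d,p}}}N.$$
*If $X^1$ takes values in the cube, then $\varepsilon\le C_dL_d(q)\,\mathcal R_d(q,N)$. Moreover, for every $\nu$ with a finite first moment,*
$$W_1\big(\mu^{N,q},\mathbb E\,m(X)^{\otimes q}\big)\le\varepsilon,\qquad W_1(\mu^{N,q},\nu^{\otimes q})\le q\,\mathbb E\,W_1(m(X),\nu)+\varepsilon. \tag{3.1}$$

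*Proof.* Apply Lemma 2.1 and Theorem 2.1 to each realization of $X$. By Jensen's inequality, $\mathbb E\,M_p(m(X))^{1/p}\le(\mathbb E\|X^1\|^p)^{1/p}$. For (3.1), use convexity of $W_1$, the triangle inequality, and $W_1(\mu^{\otimes q},\nu^{\otimes q})\le qW_1(\mu,\nu)$. ∎

Call a law a *mixture* if it has the form $\mathbb E\,\lambda^{\otimes q}$ for a random probability measure $\lambda$ on $\mathbb R^d$.

**Theorem 3.2.**

1. *For all $2\le q\le N/2$, there is an exchangeable $X$ with values in the cube such that every mixture $\Pi$ satisfies $W_1(\mu^{N,q},\Pi)\ge c\,\mathcal R_d(q,N)$.*
2. *For all $p\ge1$ and $N\ge4q^2$, there is an exchangeable $X$ with $\mathbb E\|X^1\|^p\le1$ such that every mixture $\Pi$ satisfies $W_1(\mu^{N,q},\Pi)\ge c_d\,q^{\gamma_{d,p}}/N$.*

*Proof.* In each example, the $X^i$ take values in a finite set. Projecting each coordinate to a nearest point of that set sends mixtures to mixtures and at most doubles the distance to $\mu^{N,q}$. So we may assume that $\Pi$ is carried by the same set.

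(1) Take $J$ and $E$ as in (2.9), and let $N'=J\lceil N/J\rceil\in[N,2N]$. Let $X$ consist of $N$ draws without replacement from a balanced urn of size $N'$. For this urn, $\mu^{N,q}=H_{q,q}$. Both parts of Proposition 2.1 give
$$\Pi(f)-\mu^{N,q}(f)\ge H_{0,q}(f)-H_{q,q}(f)\ge c\,\Theta(q,J,q/N')\ge\tfrac c2\,\Theta(q,J,q/N).$$
Multiply by $J^{-1/d}$ and use (2.9).

(2) Here $\mathcal R_d(q,N)=q^{\gamma_d}/N$. Scaling the first example by $d^{-1/2}$ gives the exponent $\gamma_d$.

For the exponent $1+1/p$, let $\|z\|=q^{1/p}$ and $r=\lfloor N/(2q)\rfloor$. Let $X$ be a uniformly random ordering of $r$ copies of $z$ and $N-r$ copies of $0$. Then $\mathbb E\|X^1\|^p\le1/2$.

For a law $P$ on $\{0,z\}^q$, let $P_j$ be the probability of exactly $j$ copies of $z$, and put
$$D(P)=P_1^2-\frac{2q}{q-1}P_0P_2.$$
By Cauchy–Schwarz, $D(\Pi)\le0$ for every mixture. For $P=\mu^{N,q}$, the hypergeometric formula gives
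$$\frac{2q}{q-1}\cdot\frac{P_0P_2}{P_1^2}=\frac{r-1}r\cdot\frac{N-r-q+1}{N-r-q+2}\le1-\frac1r.$$
Let $Z$ count the copies of $z$ under $P$, and put $t=qr/N\in[1/4,1/2]$. Then
$$P_1\ge\mathbb EZ-\mathbb E[Z(Z-1)]\ge t-t^2\ge3/16,$$
so $D(P)\ge c/r$. Since $D(P)-D(\Pi)\le10\,\mathrm{TV}(P,\Pi)$, we conclude that
$$W_1(P,\Pi)\ge q^{1/p}\,\mathrm{TV}(P,\Pi)\ge c\,q^{1+1/p}/N.\qquad∎$$

**Remark 3.1.** These lower bounds also apply to the last term of (3.1). Take $\Pi=\mathbb E\,m(X)^{\otimes q}$. By convexity, some realization $x$ satisfies the same lower bound for $W_1(m(x)^{\odot q},m(x)^{\otimes q})$. For a random ordering of $x$ and $\nu=m(x)$, the term $q\,\mathbb E\,W_1(m(X),\nu)$ vanishes. In particular, under the first-moment hypothesis of [20, Lemma 2.2], the optimal power of $q$ is $2$ in every dimension.

## 4. Particle Filtering & Feynman–Kac Distribution Flows

### 4.1. Problem Setup

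Let $M^{(n)}$ be Markov kernels on $\mathbb R^d$, and let $G_n$ be positive measurable functions.

**Assumption 4.1.** There is $g<\infty$ such that $G_n(x)\le g\,G_n(y)$ for all $n,x,y$.

Put $Q_n(x,dy)=G_{n-1}(x)M^{(n)}(x,dy)$ and $Q_{k,n}=Q_{k+1}\cdots Q_n$, with $Q_{n,n}$ the identity. Define
$$\Phi_{k,n}[\eta]=\frac{\eta Q_{k,n}}{\eta Q_{k,n}1},\qquad \eta_n=\Phi_{0,n}[\eta_0].$$
These maps are unchanged when a potential is multiplied by a constant, so we may assume $1\le G_n\le g$.

Let $K^{(n)}_\eta$ be any measurable family of Markov kernels with $\eta K^{(n)}_\eta=\Phi_{n-1,n}[\eta]$. This includes multinomial resampling. It also includes the kernel of [20, Section 5], in which a particle at $x$ is kept with probability $\lambda_{n-1}G_{n-1}(x)$, is otherwise resampled with weights $G_{n-1}$, and then moves by $M^{(n)}$.

The particles $X_0^i$ are independent with law $\eta_0$. Let $\eta_n^N=m(X_n)$, and let $\mathcal F_n$ be the history up to time $n$. Given $\mathcal F_{n-1}$, the $X_n^i$ are independent with laws $K^{(n)}_{\eta^N_{n-1}}(X^i_{n-1},\cdot)$. These laws need not be equal, but their average is $\Phi_{n-1,n}[\eta^N_{n-1}]$.

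We use the stability constants
$$\Gamma_n=\max_{k\le n}\sup_{x,y}\frac{Q_{k,n}1(x)}{Q_{k,n}1(y)}\le g^n,\qquad \beta_{k,n}=\sup_{x,y}\mathrm{TV}\big(\Phi_{k,n}[\delta_x],\Phi_{k,n}[\delta_y]\big)\le1.$$

### 4.2. Results

**One Sampling Step.** Each step of the filter produces a normalized sum of independent random measures. We first verify Assumption 2.1 for such sums.

**Proposition 4.1.** *Let $\xi_1,\dots,\xi_N$ be independent random measures on $\mathbb R^d$ with total masses $s_i\in[1,\Gamma]$. Put*
$$\hat\mu=\frac{\sum_i\xi_i}{\sum_is_i},\qquad \mu=\frac{\sum_i\mathbb E\xi_i}{\sum_i\mathbb Es_i}.$$
*Then $P=\mathbb E\,\hat\mu^{\otimes q}$ satisfies Assumption 2.1 with this $\mu$, with $\Lambda=8\Gamma^4$, and with $\omega(\mathbb R^d)\le\max_i\mathbb E\,\mathrm{TV}(\xi_i/s_i,\mu)$.*

*Proof.* Writing $|\cdot|$ for the total variation measure, let
$$\omega=\frac1{2\Gamma N}\sum_i\mathbb E\,\big|\xi_i/s_i-\mu\big|.$$
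Its mass satisfies the stated bound. Also $\omega\le\mu$, because $\sum_i\mathbb E\xi_i\le\Gamma N\mu$.

Fix $A$, and put $\zeta_i=\xi_i(A)-s_i\mu(A)$ and $S=\sum_is_i$. Then $\hat\mu(A)-\mu(A)=\sum_i\zeta_i/S$ and $\sum_i\mathbb E\zeta_i=0$. Since $|\zeta_i|\le\Gamma$ and $|\zeta_i|\le\Gamma\,|\xi_i/s_i-\mu|(A)$,
$$a_1:=\frac1N\sum_i\mathbb E|\zeta_i|\le2\Gamma^2\omega(A),\qquad a_2:=\frac1N\sum_i\mathbb E\zeta_i^2\le2\Gamma^3\omega(A).$$

*The bias of a ratio.* Let $s=\mathbb ES$. We have $S,s\ge N$ and
$$\frac sS=1-\frac{S-s}s+\frac{(S-s)^2}{sS}.$$
By independence, $|\mathbb E[S-s\mid\xi_i]|\le\Gamma$ and $\mathbb E[(S-s)^2\mid\xi_i]\le N\Gamma^2$. Thus $|\mathbb E[s/S\mid\xi_i]-1|\le2\Gamma^2/N$, and
$$\Big|\mathbb E\,\frac{\sum_i\zeta_i}S\Big|\le\frac1N\Big|\sum_i\mathbb E\zeta_i\Big|+\frac{2\Gamma^2}{N^2}\sum_i\mathbb E|\zeta_i|. \tag{4.1}$$
This bound uses only that the $\xi_i$ are independent with masses in $[1,\Gamma]$, and that $\zeta_i$ is a bounded function of $\xi_i$.

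*Revealing the measures.* We sample from $\hat\mu$ by rejection. At each trial, choose an index $i$ uniformly and reveal $\xi_i$. With probability $s_i/\Gamma$, accept the trial and draw a point from $\xi_i/s_i$. Given all the $\xi_i$, the accepted points $Y^1,Y^2,\dots$ are independent with law $\hat\mu$.

Let $\mathcal G_t$ contain everything revealed in the first $t$ trials. Let $\tau$ be the trial at which $Y^{q-1}$ is accepted, so that $\mathbb E\tau\le\Gamma q$. Given $\mathcal G_t$, the revealed measures are deterministic, and the others are independent with their original laws. The same holds given $\mathcal G_\tau$, as one sees on each event $\{\tau=t\}$.

Put $\pi'(A)=\mathbb P(Y^q\in A\mid\mathcal G_\tau)=\mathbb E[\hat\mu(A)\mid\mathcal G_\tau]$. Applying (4.1) conditionally gives
$$|\pi'(A)-\mu(A)|\le\frac{|Z_\tau|+2\Gamma^2V}N,$$
where
$$Z_t=\sum_i\mathbb E[\zeta_i\mid\mathcal G_t],\qquad V=\frac1N\sum_i\mathbb E\big[|\zeta_i|\mid\mathcal G_\tau\big].$$
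We have $\mathbb EV=a_1$, and $\mathbb EV^2\le a_2$ by Jensen's inequality.

The process $Z_t$ is a bounded martingale starting at $0$. Its increment is $\zeta_i-\mathbb E\zeta_i$ when a new index $i$ is chosen, and zero otherwise. Each increment has conditional absolute mean at most $2a_1$ and conditional variance at most $a_2$. Summing up to time $\tau$ gives
$$\mathbb E|Z_\tau|\le2\Gamma q\,a_1,\qquad \mathbb EZ_\tau^2\le\Gamma q\,a_2.$$
Consequently,
$$\mathbb E|\pi'(A)-\mu(A)|\le8\Gamma^4\frac qN\,\omega(A),\qquad \mathbb E|\pi'(A)-\mu(A)|^2\le20\Gamma^7\frac q{N^2}\,\omega(A).$$
Since $\pi(A)=\mathbb E[\pi'(A)\mid Y^1,\dots,Y^{q-1}]$, the same bounds hold for $\pi$. ∎

**Propagation of Chaos.** No continuity of $G_n$ or $M^{(n)}$ is needed in the next result.

**Theorem 4.1.** *Suppose Assumption 4.1 holds and $2\le q\le N/2$.*

1. *If $\eta_n$ is supported in the cube, then*
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le C_d\,\Gamma_n^4\Big(\sum_{k=0}^n\beta_{k,n}^{1/4}\Big)L_d(q)\,\mathcal R_d(q,N).$$
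2. *If $M_p(\eta_n)<\infty$ for some $p\ge1$, then*
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le C_{d,p}\,(n+1)\,g^{5n}M_p(\eta_n)^{1/p}L_{d,p}(q)\,\frac{q^{\gamma_{d,p}}}N.$$

*Proof.* Let $\mu_k=\Phi_{k,n}[\eta_k^N]$ for $0\le k\le n$. Let $\mu_{-1}=\eta_n$, and let $\mathcal F_{-1}$ be trivial.

The measures $\big(\prod_{j<k}\eta_j^N(G_j)\big)\,\eta_k^NQ_{k,n}$ form a martingale in $k$ with mean $\eta_0Q_{0,n}$. Each is a multiple of $\mu_k$ with mass at least $1$. Hence
$$\mathbb E\mu_k\le\eta_0Q_{0,n}\le g^n\eta_n. \tag{4.2}$$
In case (1), this shows that every $\mu_k$ is almost surely supported in the cube. In case (2), it gives $\mathbb E\,M_p(\mu_k)^{1/p}\le g^nM_p(\eta_n)^{1/p}$.

Since $\mu_n=\eta_n^N$, the triangle inequality and convexity give
$$W_1(\eta_n^{N,q},\eta_n^{\otimes q})\le W_1\big(\eta_n^{N,q},\mathbb E(\eta_n^N)^{\otimes q}\big)+\sum_{k=0}^n\mathbb E\,W_1\big(\mathbb E[\mu_k^{\otimes q}\mid\mathcal F_{k-1}],\ \mu_{k-1}^{\otimes q}\big).$$
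The particles are exchangeable, so Theorem 3.1 bounds the first term.

For the $k$th summand, apply Proposition 4.1 conditionally on $\mathcal F_{k-1}$, with
$$\xi_i=\frac{Q_{k,n}(X_k^i,\cdot)}{\inf_xQ_{k,n}1(x)},\qquad \Gamma=\Gamma_n.$$
Then $\hat\mu=\mu_k$ and $\mu=\mu_{k-1}$. Moreover $\xi_i/s_i=\Phi_{k,n}[\delta_{X_k^i}]$, and $\mu_{k-1}$ is an average of measures $\Phi_{k,n}[\delta_y]$. Therefore $\omega(\mathbb R^d)\le\beta_{k,n}$.

Theorem 2.1 now bounds each summand. Adding these bounds, and using $\beta_{n,n}=1$ and $\Gamma_n\le g^n$, proves both claims. ∎

**Corollary 4.1 (Uniform Propagation of Chaos).** *Suppose Assumption 4.1 holds and every $\eta_n$ is supported in the cube. Suppose also that $\beta_{k,n}\le b_{n-k}$ with $\sum_jb_j^{1/4}<\infty$. Then*
$$\sup_nW_1(\eta_n^{N,q},\eta_n^{\otimes q})\le C_{d,g,b}\,L_d(q)\,\mathcal R_d(q,N).$$

*Proof.* We have $Q_{k,n}1(x)=\prod_{j=k}^{n-1}\Phi_{k,j}[\delta_x](G_j)$. Each factor is at least $1$, and it changes by at most $(g-1)\beta_{k,j}$ when $x$ changes. Thus $\Gamma_n\le\exp\big((g-1)\sum_jb_j\big)$ for all $n$. Apply Theorem 4.1(1). ∎

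**Sharpness.** The kernel (1.2) is the filter of [20, Section 5] with $G_n\equiv1$, $\lambda_n=1/2$ and $M^{(n)}(x,\cdot)=\frac23\delta_x+\frac13\nu$. It is a strict contraction in $W_1$, and it has $g=1$ and $\beta_{k,n}=(2/3)^{n-k}$. If $\eta_0=\nu$, then $\eta_n=\nu$ for all $n$.

**Theorem 4.2.** *Consider the kernel (1.2) with $\eta_0=\nu$.*

1. *For all $2\le q\le N/2$, there is $\nu$ supported in the cube with*
$$W_1(\eta_1^{N,q},\nu^{\otimes q})\ge c\,\mathcal R_d(q,N).$$
2. *For all $p\ge1$ and $N\ge4q^2$, there is $\nu$ with $M_p(\nu)\le1$ and*
$$W_1(\eta_1^{N,q},\nu^{\otimes q})\ge c_d\,\frac{q^{\gamma_{d,p}}}N.$$
3. *For every $\epsilon>0$, there is a single $\nu$ supported in the cube such that, for all $2\le q\le N/2$,*
$$W_1(\eta_1^{N,q},\nu^{\otimes q})\ge c_\epsilon\,q^{-\epsilon}\,\mathcal R_d(q,N).$$

*Proof.* (1) Let $\nu$ be uniform on the set $E$ chosen after (2.9). The initial particles form an independent urn.

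Each of the first $q$ particles independently keeps its position, resamples from the urn, or takes a fresh sample of $\nu$, with probability $1/3$ each. Suppose $j$ of them keep their position and $k-j$ resample. Up to a permutation of coordinates, their conditional law is $H_{j,k}$. Also
$$\mathbb E[k(k-1)-j(j-1)]=q(q-1)\Big(\frac49-\frac19\Big)\ge\frac{q^2}6.$$
Since $H_{k,k}=\nu^{\otimes q}$, Proposition 2.1 gives
$$\eta_1^{N,q}(f)-\nu^{\otimes q}(f)\ge c\,\Theta(q,J,q/N). \tag{4.3}$$
Multiply by $J^{-1/d}$ and use (2.9).

(2) Scaling the first example by $d^{-1/2}$ gives the exponent $\gamma_d$. For the exponent $1+1/p$, take
$$\nu=\Big(1-\frac1q\Big)\delta_0+\frac1q\,\delta_z,\qquad \|z\|=q^{1/p}.$$
Each particle at time $1$ is a copy of an initial particle or of a fresh sample. Let $q-D$ be the number of distinct sources used by the first $q$ particles. Each particle that resamples from one of these $q$ particles which kept its position contributes one to $D$. Hence $\mathbb ED\ge q(q-1)/(9N)$, and
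$$\eta_1^{N,q}(\{0\})-\nu^{\otimes q}(\{0\})=\Big(1-\frac1q\Big)^q\,\mathbb E\Big[\Big(1-\frac1q\Big)^{-D}-1\Big]\ge\frac{\mathbb ED}{4q}\ge\frac{q-1}{36N}.$$
The function $q^{1/p}\mathbf 1_{\{0\}}$ is 1-Lipschitz on $\{0,z\}^q$, which gives the claim.

(3) Put $\theta=2^{-1-\epsilon/2}$. Let $\nu$ be the law of $(1-\theta)\sum_{i\ge0}\theta^iU_i$, where the digits $U_i$ are independent and uniform on $\{-1,1\}^d$.

Colour each point of the support by its first $\ell$ digits. Points of different colours are at distance at least $2(1-2\theta)\theta^\ell$. The colours evolve by (1.2) with the uniform law on $J=2^{d\ell}$ colours. The proof of (4.3) applies to every $J\ge2$, so
$$W_1(\eta_1^{N,q},\nu^{\otimes q})\ge c_\epsilon\,\theta^\ell\,\Theta(q,2^{d\ell},q/N).$$
Choose the least $\ell\ge1$ with $2^{d\ell}\ge J_*$. Then $2^\ell\le2J_*^{1/d}\le2q^2$, so $\theta^\ell\ge c_\epsilon\,q^{-\epsilon}J_*^{-1/d}$. Lemma A.1 completes the proof. ∎

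**Remark 4.1.** The same lower bounds can be attained at any prescribed time $n\ge1$. Take $M^{(k)}(x,\cdot)=\nu$ for $k<n$, so that the particles are independent at time $n-1$, and use (1.2) for the last step.

For the homogeneous kernel (1.2) started from $\nu$, Corollary 4.1 and Theorem 4.2 together give
$$c\,\mathcal R_d(q,N)\le\sup_\nu\,\sup_{n\ge0}\,W_1(\eta_n^{N,q},\nu^{\otimes q})\le C_dL_d(q)\,\mathcal R_d(q,N),$$
where $\nu$ ranges over the probability measures on the cube.

## Appendix A. Auxiliary Results

**Lemma A.1.**

1. *The function $\Theta$ is nondecreasing in each argument. For $0\le\theta\le1\le\Lambda$,*
$$\Theta(\theta u,J,\Lambda\rho)\le\theta^{1/4}\Lambda\,\Theta(u,J,\rho).$$
2. *The maximum of $J^{-1/d}\Theta(q,J,q/N)$ over real $J\ge1$ equals $\mathcal R_d(q,N)$. It is attained at some $J_*\le\min\{q^2,N\}$. Moreover, $F(q,q/N)\le C_dL_d(q)\,\mathcal R_d(q,N)$.*
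3. *We have $F(u,\rho)\le\rho u$ for all $u\ge0$, and $F(u,\rho)\le C_d\,\rho\,u^{\gamma_d-1}L_d(u)$ for $u\ge1$.*

*Proof.* Part (1) follows directly from the definition of $\Theta$.

For (2), put $J_1=\min\{q^2,N^2/q^2\}\in[1,N]$. As a function of $J$, the first factor of $\Theta(q,J,q/N)$ is proportional to $J^{1/4}$ up to $J=q$ and constant afterwards. The second factor behaves in the same way, with breakpoint $J_1$. Thus $J^{-1/d}\Theta$ is a continuous piecewise power of $J$, with successive exponents
$$\frac12-\frac1d,\qquad \frac14-\frac1d,\qquad -\frac1d.$$
A maximizer is $1$ for $d\le2$, $\min\{q,J_1\}$ for $d=3$, and $\max\{q,J_1\}$ for $d\ge4$. Substitution gives the following values, each of which equals $\mathcal R_d(q,N)$ on its range.

| Dimension | Range of $q$ | $J_*$ | Maximum |
|---|---|---|---|
| $d\le2$ | all | $1$ | $q^{5/4}/N$ |
| $d=3$ | $q\le N^{2/3}$ | $q$ | $q^{17/12}/N$ |
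| $d=3$ | $q\ge N^{2/3}$ | $N^2/q^2$ | $q^{11/12}/N^{2/3}$ |
| $d\ge4$ | $q\le N^{1/2}$ | $q^2$ | $q^{2-2/d}/N$ |
| $d\ge4$ | $N^{1/2}\le q\le N^{2/3}$ | $N^2/q^2$ | $q^{1+2/d}/N^{1/2+2/d}$ |
| $d\ge4$ | $q\ge N^{2/3}$ | $q$ | $q^{1-1/d}/N^{1/2}$ |

The series $F(q,q/N)$ samples this function at $J=2^{d\ell}$. Each piece with a nonzero exponent contributes a geometric sum, which is at most $C_d$ times the maximum. A zero exponent occurs only for $d\in\{2,4\}$. That piece lies in $[1,q^2]$, so it contains at most $C\log(2q)$ terms.

For (3), the first bound follows from $\Theta\le\rho u$. For $u\ge1$, use
$$J^{-1/d}\,\Theta(u,J,\rho)\le\rho\,J^{-1/d}\min\{u,\sqrt{uJ}\}^{1/2}\min\{\sqrt J,u\}^{1/2}.$$
The right side has the same three exponents, with breakpoints $u$ and $u^2$. Its values at $J=1,u,u^2$ are $\rho u^{1/4}$, $\rho u^{3/4-1/d}$ and $\rho u^{1-2/d}$, and the largest of these is $\rho u^{\gamma_d-1}$. Summing over $J=2^{d\ell}$ as before proves the claim. ∎
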